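# Meta-Learning with Generalized Ridge Regression under Task-Specific Designs: Exact Risk, Minimax Optimality and Hyper-covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta-learner uses earlier tasks to predict better on a new one. We study this problem in the $p$-dimensional random-effects linear model, where every task has its own design. Jin, Balasubramanian and Paul (2024) showed that generalized ridge regression with an estimated hyper-covariance reaches the oracle risk if there are $L\gg p^2$ training tasks, a fixed fraction of which have more samples than features. We show that $L\gg p$ is necessary and sufficient, and that no such fraction is needed. We then determine the optimal risk exactly in two settings. For arbitrary designs above the threshold, we find the sharp constant in the excess risk. For $L$ proportional to $p$, where the hyper-covariance cannot be estimated consistently, we find the minimax risk for every hyper-covariance spectrum and every design spectrum, provided the designs are in generic position. In both settings a polynomial-time ridge rule is asymptotically optimal among all meta-learners, and its risk formula extends to non-Gaussian tasks.

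## 1 Introduction

A learner that has solved many related problems should need fewer observations for the next one. Meta-learning (Baxter, 2000) formalizes this by drawing tasks from a common distribution. In the linear random-effects model the gain can be calculated. We ask how many training tasks it requires, and what the smallest possible risk is with a given number of them.

We observe
$$y^{(\ell)}=X^{(\ell)}\beta_\ell+\varepsilon^{(\ell)},\qquad \ell\in\{1,\dots,L,*\},$$
where $*$ denotes the test task and $X^{(\ell)}$ is $n_\ell\times p$. The coefficients are centered with covariance $\Omega/p$, and the noise has covariance $\sigma^2I$. The *hyper-covariance* $\Omega$ is unknown. Put
$$J_\ell=\frac{X^{(\ell)\top}X^{(\ell)}}{p\sigma^2},\qquad h_\ell=\frac{X^{(\ell)\top}y^{(\ell)}}{p\sigma^2}.$$
Generalized ridge regression with weight $A^{-1}$ and penalty level $p\sigma^2/n_*$ estimates $\beta_*$ by $Q_Ah_*$, where $Q_A=(J_*+A^{-1})^{-1}$. Other penalty levels only rescale $A$. If a new test feature has covariance $\Sigma_*$, the predictive risk is
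$$R(A)=\sigma^2+\tfrac1p\operatorname{tr}\big[\Sigma_*Q_A(A^{-1}\Omega A^{-1}+J_*)Q_A\big].\tag{1}$$

Jin et al. (2024) prove three results about this risk. The oracle weight $A=\Omega$ minimizes it (their Theorem 2.5). The risk $R(\hat\Omega)$ has the oracle limit whenever $\|\hat\Omega-\Omega\|\to0$ (Theorem 2.4). A moment estimator has error $O_P(\sqrt{p^2/L})$ if a fixed fraction of the tasks have $p/n_\ell\le1-\delta$ (Theorem 3.1). We improve these results as follows.

1. In their model, the excess risk can be made $O(p/L)$ even if every $n_\ell<p$. No method attains the oracle risk uniformly over $\Omega$ when $L=O(p)$.
2. For arbitrary designs, with unequal sample sizes and unrelated covariances, we find the exact leading term of the locally minimax excess risk above this threshold (Theorems 2.1 and 2.3).
3. When $p/L\to c\in(0,\infty)$ and the designs are in generic position, the minimax risk is given by the oracle formula with the spectrum of $\Omega$ replaced by an explicit shrunken spectrum (Theorems 2.2 and 2.4).

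The lower bounds apply to all predictors. The exact formulas need a concentration condition that Jin et al. do not impose. For arbitrary designs with $L/p$ bounded, we do not obtain the exact risk. Section 2 states the results on prediction, Section 3 constructs the estimators, and the appendices contain the proofs.

### 1.1 Related Work

Dobriban and Wager (2018) and Wu and Xu (2020) compute the limiting risk of ridge regression with a given weight. Konobeev et al. (2021) show that weighted ridge regression is near-optimal for Gaussian meta-learning when $\Omega$ is known, and Sun et al. (2021) bound the error of moment estimators of $\Omega$. Azizyan et al. (2018) give rates for covariance estimation from random projections. Cai et al. (2026) and Yang and Wu (2026) give sharp rates for a shared low-dimensional subspace. These works bound the cost of learning the shared structure up to constant or logarithmic factors.

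Two lines of work are closest to our third result. Chakraborty and Xue (2026) derive the best rotation-invariant shrinkage rule for tasks that share one design with $n>p$. They build on the eigenvector formulas of Ledoit and Péché (2011), as we do. Maillard et al. (2024) and Xu et al. (2025) study Bayes-optimal sensing of extensive-rank matrices, where each measurement involves the whole matrix. Here each measurement involves one column, least squares may be unavailable, and the target is a new task.

Several of our tools are borrowed. Our first estimator is a scoring step for variance components (Rao, 1971; Anderson, 1973), and its lower bound uses the van Trees method (Gill and Levit, 1995). Our second estimator is a form of orthogonal approximate message passing (Ma and Ping, 2017; Rangan et al., 2019), analyzed by the conditioning method of Bolthausen (2014). Its optimality uses the area argument, as in Deshpande and Montanari (2014), and a Stein-kernel calculation in the spirit of Ledoux et al. (2015). The area argument needs a unique fixed point. We obtain this from a rectangular version of Voiculescu's (1993) cubic formula for free Fisher information.

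### 1.2 Notation

- $\mathbb S_p$ is the space of symmetric matrices with the Frobenius inner product. We write $\operatorname{tr}$ for the trace of a matrix and $\operatorname{Tr}$ for the trace of an operator on matrices.
- $\mu_A$ is the empirical spectral distribution of $A$, and $\|A\|$ is its operator norm.
- $B=[\beta_1,\dots,\beta_L]$. For a $p\times L$ matrix, $\|U\|_L^2=\|U\|_F^2/L$. For a vector, $\|x\|_\Sigma^2=x^\top\Sigma_*x$.
- Constants $0<a<b$ are fixed and known. $\mathcal K$ is the set of symmetric matrices with spectrum in $[a/2,2b]$. The map $\Pi$ clips numbers or eigenvalues to this interval, so it is the Frobenius projection onto $\mathcal K$.
- $C$ denotes a constant that does not depend on $p$, $L$ or the iteration count $K$.
- $Y=\bar o(1)$ means $\lim_{K\to\infty}\limsup_{p\to\infty}\mathbb E|Y|=0$.

## 2 The predictive risk on a new task

### 2.1 Assumptions

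**Assumption 2.1 (Data generation).** The designs, coefficient vectors and noise vectors are mutually independent. The $\beta_\ell$ are identically distributed and $aI\preceq\Omega\preceq bI$. The vectors $\sqrt p\,\beta_\ell$ and $\varepsilon^{(\ell)}$ are centered and uniformly sub-Gaussian. The variance $\sigma^2>0$ is fixed and known.

This assumption is in force throughout.

**Assumption 2.2 (Concentration).** The noise coordinates are independent. Moreover, $\operatorname{Var}f(\beta_\ell)\le\kappa_p\,\mathbb E\|\nabla f(\beta_\ell)\|^2$ for all locally Lipschitz $f$, where $\kappa_p\to0$.

Gaussian coefficients satisfy this with $\kappa_p=b/p$. We allow arbitrarily slow decay.

For $A\succ0$ and $\Delta\in\mathbb S_p$, define
$$M_\ell(A)=(I+J_\ell A)^{-1}J_\ell,\qquad \mathcal I_A(\Delta)=\sum_{\ell=1}^LM_\ell(A)\,\Delta\,M_\ell(A),\qquad N=\lambda_{\min}(\mathcal I_I).$$
In the Gaussian model, $\mathcal I_\Omega/2$ is the Fisher information. The number $N\le L$ acts as an effective number of tasks. We use two alternative assumptions on the designs.

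**Assumption 2.3 (Arbitrary designs).** The designs are deterministic and $N>0$. The test task satisfies $\|J_*\|\le C$, $\operatorname{tr}J_*\ge p/C$ and $aI\preceq\Sigma_*\preceq bI$.

The next lemma shows that this covers the designs of Jin et al.

**Lemma 2.1.** *Let $X^{(\ell)}=Z^{(\ell)}\Sigma_\ell^{1/2}$, where $Z^{(\ell)}$ has i.i.d. standardized entries with uniformly bounded twelfth moments. Suppose that $aI\preceq\Sigma_\ell\preceq bI$ and $n_\ell\asymp p$ uniformly in $\ell$, and that $L/\log p\to\infty$. Then, with probability tending to one, Assumption 2.3 holds and $N\ge L/C$.*

**Assumption 2.4 (Designs in generic position).**

(a) We have $p/L\to c\in(0,\infty)$ and $\mu_\Omega\Rightarrow H$. The training designs are i.i.d., and $X^{(\ell)}O$ has the law of $X^{(\ell)}$ for every orthogonal $O$. Also $\mathbb E\|J_\ell\|^4\le C$, and $\mu_{J_\ell}\Rightarrow\nu\ne\delta_0$ in probability.

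(b) The pair $(X^{(*)}O,O^\top\Sigma_*O)$ has the law of $(X^{(*)},\Sigma_*)$ for every orthogonal $O$. Also $\|\Sigma_*\|\le b$, $\mathbb E\|J_*\|^4\le C$, and $\mu_{J_*}\Rightarrow\nu_*\ne\delta_0$ in probability.

The limits $\nu,\nu_*$ are deterministic, and the moment bound makes their supports compact. For example, the rows may be Gaussian with unknown task-specific covariances $O_\ell^\top DO_\ell$, where the $O_\ell$ are independent Haar matrices. The rows may also be dependent or non-Gaussian.

### 2.2 Precise asymptotics of the predictive risk

We begin with arbitrary designs. Let $P_A=(I+AJ_*)^{-1}$, and define
$$\mathcal H\Delta=\Sigma_*^{1/2}P_\Omega\,\Delta\,M_*(\Omega)^{1/2},\qquad \mathcal E(\Omega)=\frac2p\operatorname{Tr}\big(\mathcal H\,\mathcal I_\Omega^{-1}\mathcal H^\top\big).$$

**Theorem 2.1.** *Under Assumption 2.3, $p/(CL)\le\mathcal E(\Omega)\le Cp/N$. Let $p\to\infty$ and $N/p\to\infty$, and suppose that either*

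*(a) $N\ge L/C$ and Assumption 2.2 holds, or*

*(b) the coefficients and noise are Gaussian and $\log L=o(N)$.*

*Then the estimator $\hat\Omega$ of Section 3.1 satisfies*
$$\mathbb E R(\hat\Omega)-R(\Omega)=(1+o(1))\,\mathcal E(\Omega).$$
*If Assumption 2.2 is dropped from (a), the left side is still $O(p/L)$.*

Case (b) allows any mixture of sample sizes, including tasks with a single observation.

We turn to $L\asymp p$. For a law $\mu$ with compact support in $(0,\infty)$, put
$$\mathsf T_\nu(w)=\Big(\int\frac{x\,d\nu(x)}{1+wx}\Big)^{-1}-w,\qquad \mathsf W_\mu(t)=\Big(\int\frac{d\mu(\omega)}{\omega+t}\Big)^{-1}-t .$$
Fix $t>0$ and write $\tau=\omega+t$. For $z\in\mathbb C^+$, let $v=v_t(z)$ be the unique solution in $\mathbb C^+$ of the Marčenko–Pastur equation
$$z=-\frac1v+c\int\frac{\tau}{1+\tau v}\,dH(\omega).\tag{2}$$
Then $m=(v+(1-c)/z)/c$ is the Stieltjes transform of a law $F_t$. This law has density $\operatorname{Im}v(x)/(c\pi)$ on $(0,\infty)$ and mass $(1-1/c)_+$ at zero. Where the density is positive, set
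$$\xi_t(x)=\frac1{x|v(x)|^2},\qquad \psi_t(x)=\frac{c-1}x-2\operatorname{Re}v(x).$$
If $c>1$, also set $\xi_t(0)=1/((c-1)v(0))$. These are the shrinkage functions of Ledoit and Péché (2011).

**Definition 2.1 (Shrunken spectrum).** $G_t$ is the law of $\xi_t(x)-t$ when $x\sim F_t$.

**Proposition 2.1.** *The equation $w=\mathsf W_\mu(\mathsf T_\nu(w))$ has a unique positive solution $w(\mu,\nu)$. The system*
$$t=\mathsf T_\nu(w),\qquad w=\mathsf W_{G_t}(t)\tag{3}$$
*also has a unique positive solution $(t_\circ,w_\circ)$.*

Write $G=G_{t_\circ}$ and $r(w)=\sigma^2+\frac1p\operatorname{tr}\Sigma_*(J_*+w^{-1}I)^{-1}$. The function $r$ is increasing.

**Theorem 2.2.** *Under Assumptions 2.2 and 2.4, the estimator $\hat\Omega_K$ of Section 3.2 satisfies*
$$R(\hat\Omega_K)=r\big(w(G,\nu_*)\big)+\bar o(1).$$
*The oracle risk is $r(w(H,\nu_*))+o_P(1)$, and $w(G,\nu_*)-w(H,\nu_*)\asymp\int\omega^2dH-\int\omega^2dG$.*

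Thus the only effect of estimating $\Omega$ is to replace $H$ by $G$. The training tasks are worth exactly as much as direct observations of their coefficients in Gaussian noise of covariance $(t_\circ/p)I$.

### 2.3 Statistical optimality among all meta-learners

A *meta-learner* is any measurable predictor of the new response from the new feature, the test sample and the training tasks. In this subsection the coefficients and noise are Gaussian. The lower bounds therefore hold for every larger class of task distributions.

**Theorem 2.3.** *Let Assumption 2.3 hold, $aI\preceq\Omega_0\preceq bI$ and $0<\rho\le a/2$. Every meta-learner satisfies*
$$\sup_{\|\Omega-\Omega_0\|\le\rho}\{\mathrm{risk}-R(\Omega)\}\ \ge\ \frac{(1-C\rho)_+^2}{\big(1+C\rho+C\rho^{-1}\sqrt{p/N}\big)^2}\;\mathcal E(\Omega_0).$$

Taking $\rho=(p/N)^{1/4}$ shows that the constant in Theorem 2.1 is optimal. Taking $\rho$ to be a small constant shows that, if $N\asymp L=O(p)$, the worst-case excess risk stays bounded away from zero.

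In the *Haar model*, $\Omega=O\Omega_0O^\top$ with $O$ Haar distributed and $\Omega_0$ known.

**Theorem 2.4.** *Consider the Haar model under Assumption 2.4(a). Let the test design and covariance be arbitrary and independent of everything else, with $\mathbb E\|J_*\|\le C$ and $\|\Sigma_*\|\le b$. Then every meta-learner has expected risk at least $\mathbb ER(\hat\Omega_K)-\bar o(1)$. If Assumption 2.4(b) also holds, then*
$$\inf_{\text{meta-learners}}\ \sup_{O}\ \mathrm{risk}=\mathbb E\,r\big(w(G,\nu_*)\big)+o(1).$$

The estimator $\hat\Omega_K$ uses neither the eigenvalues of $\Omega$ nor the test design. One weight matrix is therefore optimal on average under every such shift of the test covariates.

## 3 Estimating the hyper-covariance matrix

### 3.1 Estimation under arbitrary designs

Let $s_\ell(A)=\sqrt p\,(I+J_\ell A)^{-1}h_\ell$. For a set $\mathcal S$ of tasks, let $\mathcal I_A^{\mathcal S}$ be the sum defining $\mathcal I_A$ restricted to $\mathcal S$, and put
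$$\mathcal U_{\mathcal S}(A)=A+(\mathcal I_A^{\mathcal S})^{-1}\sum_{\ell\in\mathcal S}\big(s_\ell(A)s_\ell(A)^\top-M_\ell(A)\big).$$
With $q=\sqrt{p/N}$, fix a pilot set $\mathcal S$ such that $|\mathcal S|\le2qL$ and $\frac q2\mathcal I_I\preceq\mathcal I_I^{\mathcal S}\preceq2q\mathcal I_I$. Keeping each task with probability $q$ gives such a set with high probability. This follows from (E3) in Appendix E, after conjugating by $\mathcal I_I^{-1/2}$. Define
$$\hat A=\Pi\,\mathcal U_{\mathcal S}(aI),\qquad \hat\Omega=\Pi\,\mathcal U_{\mathcal S^c}(\hat A).$$

**Theorem 3.1.** *Let the designs be deterministic and $N/p\to\infty$. Then $\mathbb E\|\hat\Omega-\Omega\|_F^2\le CLp^2/N^2$. If $(\sqrt p\,\Omega^{-1/2}\beta_\ell,\varepsilon^{(\ell)})$ has independent coordinates, then $\|\hat\Omega-\Omega\|=O_P(\sqrt{p/N})$.*

### 3.2 Estimation with proportionally many tasks

The second estimator alternates debiased ridge regression within tasks with eigenvalue shrinkage across tasks. For a law $F$ and $f\in C^1$, put
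$$\mathsf D_{F,c}(f)=(1-c)\int f\,dF+c\iint\frac{xf(x)-x'f(x')}{x-x'}\,dF(x)\,dF(x'),$$
where the quotient is read as a derivative on the diagonal.

**Algorithm 1.** Let $\hat c=p/L$ and $\hat\nu=L^{-1}\sum_\ell\mu_{J_\ell}$. Start from $\tilde B^0=0$ and
$$\hat w_0=\Pi\Big[\Big(L^{-1}\sum_\ell\|h_\ell\|^2-\int x\,d\hat\nu\Big)\Big/\int x^2d\hat\nu\Big].$$
For $k=0,\dots,K$, do the following.

1. Put $\hat t_k=\mathsf T_{\hat\nu}(\hat w_k)$, and let $U^k$ have columns
$$u_\ell^k=\tilde\beta_\ell^k+(\hat t_k+\hat w_k)(I+\hat w_kJ_\ell)^{-1}(h_\ell-J_\ell\tilde\beta_\ell^k).$$
2. Let $\hat S$ be $\hat c\,U^kU^{k\top}$ with its eigenvalues capped at $K$. Let $\hat m$ be the Stieltjes transform of $\hat F=\mu_{\hat S}$, and let $\hat v=\hat c\hat m-(1-\hat c)/z$. With $z=x+i/K$, put
$$\hat\xi(x)=\frac{\operatorname{Im}(-1/(z\hat v))}{\hat c\operatorname{Im}\hat m},\qquad \hat\psi(x)=\frac{\operatorname{Im}(-z\hat m\hat v)}{\operatorname{Im}(z\hat m)}.\tag{4}$$
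3. Put $\tilde B^{k+1}=U^k-\hat\psi(\hat S)U^k/\mathsf D_{\hat F,\hat c}(\hat\psi)$ and $\hat w_{k+1}=\Pi(\|\tilde B^{k+1}-U^k\|_L^2-\hat t_k)$.

Return $\hat\Omega_K=\Pi(\hat\xi(\hat S)-\hat t_KI)$ from the last round. If a denominator vanishes, return $aI$.

**Theorem 3.2.** *Let Assumptions 2.2 and 2.4(a) hold.*

*(i) For every continuous $f$,*
$$\tfrac1p\operatorname{tr}f(\hat\Omega_K)=\int f\,dG+\bar o(1),\qquad \tfrac1p\operatorname{tr}\big[f(\hat\Omega_K)(\Omega-\hat\Omega_K)\big]=\bar o(1).$$
*In particular, $\frac1p\|\hat\Omega_K-\Omega\|_F^2=\int\omega^2dH-\int\omega^2dG+\bar o(1)$.*

*(ii) In the Gaussian Haar model, let $\bar\Omega=\mathbb E[\Omega\mid\text{training data},\beta_*]$. Then $\frac1p\|\hat\Omega_K-\bar\Omega\|_F^2=\bar o(1)$. Hence no estimator has a smaller limiting Frobenius risk in that model.*

## Appendix A. Proofs for arbitrary designs

We have $M_\ell(A)=J_\ell^{1/2}(I+J_\ell^{1/2}AJ_\ell^{1/2})^{-1}J_\ell^{1/2}\preceq A^{-1}$. For $A,A'\in\mathcal K$, it follows that
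$$M_\ell(A)\preceq(1+C\|A-A'\|)M_\ell(A'),\qquad M_\ell(I)/C\preceq M_\ell(A)\preceq CM_\ell(I).\tag{5}$$
The same comparisons hold for $\mathcal I$, because $\operatorname{tr}(M\Delta M\Delta)$ is increasing in $M\succeq0$.

The residual $\beta_*-Q_\Omega h_*$ is uncorrelated with $h_*$. Also $Q_A-Q_\Omega=P_A(A-\Omega)P_\Omega^\top$ and $\operatorname{Cov}(P_\Omega^\top h_*)=M_*(\Omega)/p$. Therefore
$$R(A)-R(\Omega)=\tfrac1p\big\|\Sigma_*^{1/2}P_A(A-\Omega)M_*(\Omega)^{1/2}\big\|_F^2.\tag{6}$$
Under Assumption 2.3, $P_A$ and $P_A^{-1}$ are bounded on $\mathcal K$, and $P_A=(I-P_A(A-\Omega)J_*)P_\Omega$. So the right side of (6) equals $(1+O(\|A-\Omega\|))\|\mathcal H(A-\Omega)\|_F^2/p$.

**Proof of Lemma 2.1.** By (E3) and the law of large numbers, $\|J_\ell\|\le C$ and $\operatorname{tr}J_\ell\ge p/C$ with probability tending to one, uniformly in $\ell$. Let $\|\Delta\|_F=1$, and let $x_i$ be the rows of $X^{(\ell)}$. Then
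$$\operatorname{tr}(J_\ell\Delta J_\ell\Delta)\ge Y:=(p\sigma^2)^{-2}\sum_{i\ne j}(x_i^\top\Delta x_j)^2,\qquad \mathbb EY\ge1/C,\qquad \mathbb EY^2\le C .$$
On $\{\|J_\ell\|\le C\}$ we have $M_\ell(I)\succeq J_\ell/(1+C)$. By Cauchy–Schwarz, the complementary event contributes $o(1)$ to $\mathbb EY$. Hence $\lambda_{\min}(\mathbb E\mathcal I_I)\ge L/C$, and the Chernoff bound in (E3) finishes the proof. ∎

**Proof of Theorem 3.1.** Condition on $A=\hat A$, and let all sums run over $\mathcal S^c$. Direct calculation gives
$$C_\ell:=\operatorname{Cov}s_\ell=M_\ell+M_\ell(\Omega-A)M_\ell\preceq CM_\ell.$$
Consequently
$$\Delta:=\mathcal U_{\mathcal S^c}(A)-\Omega=(\mathcal I_A^{\mathcal S^c})^{-1}\Xi,\qquad \Xi=\sum_\ell(s_\ell s_\ell^\top-C_\ell).$$
Each $s_\ell\in\mathbb R^p$ is the image of $(\sqrt p\beta_\ell,\varepsilon^{(\ell)})$ under a map of bounded norm, so it is sub-Gaussian. Thus $\mathbb E\|\Xi\|_F^2\le CLp^2$. Since $\Pi$ is a contraction fixing $\Omega$, the first claim follows.

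For a unit vector $x$, we have $x^\top\Delta x=\sum_\ell(s_\ell^\top Vs_\ell-\mathbb Es_\ell^\top Vs_\ell)$ with $V=(\mathcal I_A^{\mathcal S^c})^{-1}(xx^\top)$. This is a centered quadratic form in the independent coordinates. Its matrix has operator norm at most $C/N$ and squared Frobenius norm at most $C\langle V,\mathcal I_A^{\mathcal S^c}V\rangle\le C/N$. The Hanson–Wright inequality and a $1/4$-net give
$$\mathbb P(\|\Delta\|>u)\le2\cdot9^p\exp\{-N\min(u,u^2)/C\}.\tag{7}$$
Clipping is inactive when $\|\Delta\|\le a/2$, so the second claim follows. ∎

**Proof of Theorem 2.1.** Put $Y=P_\Omega^\top\Sigma_*P_\Omega$. Then
$$\operatorname{Tr}\mathcal H^\top\mathcal H=\tfrac12(\operatorname{tr}Y\operatorname{tr}M_*+\operatorname{tr}YM_*)\asymp p^2.$$
The spectrum of $\mathcal I_\Omega$ lies in $[N/C,CL]$, which gives the bounds on $\mathcal E$. The final assertion of the theorem follows from (6) and Theorem 3.1. We keep the notation of the preceding proof.

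*Case (b).* The bound (7) applies to the pilot with $qN\gg p$ in place of $N$. So $\|\hat A-\Omega\|\to0$ in probability. Given $\hat A$, the covariance operator of $\Xi$ is $V\mapsto2\sum_\ell C_\ell VC_\ell$. By (5) and the choice of $\mathcal S$, the conditional covariance of $\Delta$ lies between
$$\big(2\pm C(\|\hat A-\Omega\|+q)\big)\,\mathcal I_\Omega^{-1}.$$
Hence $\mathbb E\|\mathcal H\Delta\|_F^2/p=(1+o(1))\mathcal E$. For fixed small $u$, the excess risk on $\{\|\Delta\|\le u\}$ is $(1+O(u))\|\mathcal H\Delta\|_F^2/p$. By (7), the complementary event contributes $O(e^{-u^2N/C})=o(p/L)$ to either expectation. Let $u\downarrow0$.

*Case (a).* The Frobenius bound for the pilot gives $\mathbb E\|\hat A-\Omega\|_F^2\le Cp^2/(qL)=o(p)$. The spectrum of $\mathcal I_A^{\mathcal S^c}/L$ lies in a fixed compact subinterval of $(0,\infty)$. Choose a polynomial $g$ within $\epsilon$ of $1/x$ on that interval, and set
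$$\Delta_1=L^{-1}g(\mathcal I_A^{\mathcal S^c}/L)\,\Xi.$$
The operator $g(\mathcal I_A^{\mathcal S^c}/L)$ is a linear combination of maps $V\mapsto WVW^\top$ with total absolute weight at most $C_\epsilon$. Here each $W$ is a product of at most $\deg g$ matrices $M_\ell(A)$. Bernstein's inequality and a net give $\mathbb E\|\Xi\|^4\le C(Lp)^2$. Thus
$$\mathbb E\|\Delta-\Delta_1\|_F^2\le C\epsilon^2p^2/L,\qquad \mathbb E\|\Delta_1\|^4\le C_\epsilon(p/L)^2 .$$
The norm in (6) is Frobenius-Lipschitz on $\mathcal K$, so
$$\sqrt{p\{R(\hat\Omega)-R(\Omega)\}}=\|\mathcal H\Delta_1\|_F+O\big(\|\Delta-\Delta_1\|_F+\sqrt p\,\|\Delta_1\|^2\big).$$

By independence, $\mathbb E[\|\mathcal H\Delta_1\|_F^2\mid\hat A]$ is $L^{-2}$ times a sum over $\ell$. Each summand is a combination, of bounded total weight, of terms
$$\mathbb E\operatorname{tr}\big[V_1(s_\ell s_\ell^\top-C_\ell)V_2(s_\ell s_\ell^\top-C_\ell)\big]=\operatorname{tr}(V_1C_\ell)\operatorname{tr}(V_2C_\ell)+o(p^2),$$
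with $\|V_i\|\le C_\epsilon$. The equality holds because Assumption 2.2 gives $\operatorname{Var}(s_\ell^\top V_is_\ell)=o(p^2)$ uniformly.

Since $M_\ell(A)-M_\ell(\Omega)=M_\ell(A)(\Omega-A)M_\ell(\Omega)$, replacing $\hat A$ by $\Omega$ changes each trace by $O(\sqrt p\|\hat A-\Omega\|_F)$. This is $o(p)$ in mean. Restoring the $o(L)$ pilot tasks changes the total by $o(p^2/L)$. Up to $o(p^2/L)$, we may therefore compute $\mathbb E\|\mathcal H\Delta_1\|_F^2$ with Gaussian data, all $L$ tasks and $A=\Omega$. In that case $\mathbb E\|\mathcal H\Delta\|_F^2=p\mathcal E$ exactly. Let $\epsilon\downarrow0$. ∎

**Proof of Theorem 2.3.** *The prior.* Let $\Omega=\Omega_0+\rho W$, where $W$ has density $\pi\propto\det(I-W^2)^{4p}$ on $\{\|W\|<1\}$. Put $W_\pm=(I\mp W)^{-1}$ and $Y=\mathbb E\operatorname{tr}(W_+^2+W_-^2)<\infty$. Then $\nabla\log\pi=-4p(W_+-W_-)$. Integration by parts and orthogonal invariance give
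$$\mathbb E\langle\nabla\log\pi,\Delta\rangle^2=4p\sum_\pm\mathbb E\operatorname{tr}(W_\pm\Delta W_\pm\Delta)\le4p\sum_\pm\mathbb E\operatorname{tr}(W_\pm^2\Delta^2)=4Y\|\Delta\|_F^2 .$$
Summing over an orthonormal basis yields $\mathbb E\operatorname{tr}(W_+-W_-)^2\le Y/4$. Since $W_+^2+W_-^2\preceq2(W_+-W_-)^2+2I$, we get $Y\le4p$. So the prior score for $\Omega$ has covariance operator at most $16p/\rho^2$.

*The information bound.* The Bayes predictor is linear in the new feature, with coefficient $f$ equal to the posterior mean of $\beta_*$. Its excess risk is $\mathbb E\|f-Q_\Omega h_*\|_\Sigma^2$.

Write $h_*=J_*^{1/2}y/\sqrt p$, where $y\sim\mathcal N(0,C_\Omega)$ and $C_\Omega=I+J_*^{1/2}\Omega J_*^{1/2}$. The derivative of $Q_\Omega h_*$ in direction $\Delta$ is
$$D_\Omega(\Delta)=P_\Omega\Delta J_*^{1/2}C_\Omega^{-1}y/\sqrt p .$$
Evaluate $\mathcal H$, $\mathcal I$ and $\mathcal E$ at $\Omega_0$. The matrices $P_\Omega$, $C_\Omega$, $\Sigma_*$ and their inverses are bounded. So, conditionally on $\Omega$, both $\langle D_\Omega(\Delta),D_{\Omega_0}(\Delta)\rangle_\Sigma$ and $\|D_{\Omega_0}(\Delta)\|_\Sigma^2$ have mean $(1+O(\rho))\|\mathcal H\Delta\|_F^2/p$.

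Let $\Theta$ be the gradient in $\Omega$ of the joint log-density, and put $V=D_{\Omega_0}(2\mathcal I^{-1}\Theta)$. Integrating by parts along an eigenbasis of $\mathcal I$ gives
$$\mathbb E\langle f-Q_\Omega h_*,V\rangle_\Sigma=(1+O(\rho))\,\mathcal E .$$
Split $\Theta$, and hence $V$, into three parts.

- The training score has conditional covariance $\mathcal I_\Omega/2$ and is conditionally independent of $y$. Its part of $V$ has mean square $(1+O(\rho))\mathcal E$.
- The prior score is a function of $\Omega$. Its part has mean square at most $C\rho^{-2}\operatorname{Tr}(\mathcal H\mathcal I^{-2}\mathcal H^\top)\le C\mathcal Ep/(\rho^2N)$.
- The test score $\Theta_*$ is quadratic in $y$ and has a bounded covariance operator. Its part has norm at most $C\|\mathcal H\mathcal I^{-1}\Theta_*\|_F\|y\|/\sqrt p$. By Cauchy–Schwarz and Gaussian hypercontractivity, its mean square is at most $C\operatorname{Tr}(\mathcal H\mathcal I^{-2}\mathcal H^\top)\le C\mathcal Ep/N$.

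The triangle and Cauchy–Schwarz inequalities now give the theorem. ∎

## Appendix B. Spectral lemmas and the proof of Proposition 2.1

In this appendix, $Z$ has i.i.d. $\mathcal N(0,t/p)$ entries and is independent of $B$. We put $U=B+Z$, $S=\frac pLUU^\top$ and $T=\Omega+tI$. We often omit the subscript $t$.

**Lemma B.1.** *Under Assumptions 2.2 and 2.4(a), the following limits hold in $L^1$ for bounded continuous $f$:*
$$\tfrac1p\operatorname{tr}S^jf(S)\to\int x^jf\,dF\quad(j=0,1),\qquad \tfrac1p\operatorname{tr}Tf(S)\to\int\xi f\,dF,$$
$$\tfrac1p\operatorname{tr}T^{-1}Sf(S)\to\int x\psi f\,dF,\qquad \tfrac1L\langle Z,f(S)U\rangle\to t\int x\psi f\,dF .$$
*Moreover, $\xi$ and $1/\psi$ take values in $[a+t,b+t]$, and*
$$\int\frac{\xi\,dF}{x-z}=-\frac1c\Big(\frac1{zv}+1\Big),\qquad \int\frac{x\psi\,dF}{x-z}=-zmv.\tag{8}$$
*Finally, $\int x\psi f\,dF=\mathsf D_{F,c}(f)$ for $f\in C^1$.*

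*Proof.* By the Poincaré inequality, quadratic forms of bounded norm in a column pair $(\beta_\ell,z_\ell)$ have vanishing variance. So (E1) gives $\mu_S\Rightarrow F$. The first moment $\|U\|_L^2$ also converges to that of $F$, which gives the first limit.

Let $Q=(S-z)^{-1}$, and let $Q_\ell$ be the same resolvent without column $\ell$. Put $\delta_\ell=1+\frac pLu_\ell^\top Q_\ell u_\ell$. The Sherman–Morrison formula gives
$$Qu_\ell=Q_\ell u_\ell/\delta_\ell,\qquad |\delta_\ell|\ge\operatorname{Im}z/|z|,\qquad \tfrac1L\sum_\ell\delta_\ell^{-1}=1-\tfrac1L\operatorname{tr}SQ\to-zv .$$
Conditioning on $Q_\ell$, we have, up to $o_P(1)$,
$$\delta_\ell=1+\tfrac cp\operatorname{tr}TQ,\qquad u_\ell^\top T^{-1}Q_\ell u_\ell=m,\qquad z_\ell^\top Q_\ell u_\ell=tm.$$
For $f=(x-z)^{-1}$, the remaining three statistics therefore converge to the two right sides of (8) and to $-tzmv$.

The first two of these statistics are transforms of positive measures. Their densities lie in $[a+t,b+t]$ with respect to $\mu_S$, and in $[(b+t)^{-1},(a+t)^{-1}]$ with respect to $x\,d\mu_S$. These bounds pass to the limits. Stieltjes inversion, together with the pole at zero when $c>1$, identifies the limiting densities as $\xi$ and $\psi$.

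Resolvents span a dense subspace of $C_0(\mathbb R)$. Tightness of $(1+x)d\mu_S$ then extends the limits to bounded continuous $f$. For the last statistic, use the bound $\|Z\|_L(\int xf^2d\mu_S)^{1/2}$. All the statistics are uniformly integrable.

Direct calculation gives $\mathsf D_{F,c}((x-z)^{-1})=(1-c)m-czm^2=-zmv$. Expanding at infinity proves the final identity for polynomials, and hence for $C^1$ functions. ∎

Let $\xi^\epsilon$ and $\psi^\epsilon$ be given by (4) without hats, at $z=x+i\epsilon$. By (8), they are Poisson-kernel averages of $\xi$ and $\psi$, so they obey the same bounds.

**Lemma B.2.** *The function $y(t,x)=\operatorname{Im}v_t(x)$ is continuous on $(0,\infty)^2$, and $v$ is smooth where $y>0$. The law $G_t$ and the number $\Phi(t)=\int x\psi_t^2\,dF_t$ are continuous in $t$. As $\epsilon\downarrow0$,*
$$\int\big\{(\xi^\epsilon-\xi)^2+x(\psi^\epsilon-\psi)^2\big\}\,dF_t\to0$$
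*locally uniformly in $t$.*

*Proof.* Let $\mathcal Z(t,v)$ be the right side of (2). Suppose $\mathcal Z(t,v)=x>0$ with $v\in\mathbb C^+$, and put $\chi=\tau v/(1+\tau v)$. Taking imaginary parts gives $c\int|\chi|^2dH=1$. Hence
$$\operatorname{Re}(v^2\mathcal Z_v)=1-c\int\operatorname{Re}\chi^2\,dH=2c\int(\operatorname{Im}\chi)^2dH>0 .$$
The implicit function theorem extends this root smoothly to nearby $(t',z)$. By uniqueness in $\mathbb C^+$, the extension equals $v_{t'}(z)$ when $\operatorname{Im}z\ge0$. So $\{y>0\}$ is open, and it is exactly the set where such a root exists.

On this set, $x|v|^2=1/\xi\le1/t$. Limits of roots are roots, so $\{y\ge\delta\}$ is closed for each $\delta>0$. Thus $y$ is continuous.

If $t_j\to t$ and $\epsilon_j\to0$, all the shrinkage functions converge pointwise on $\{y(t,\cdot)>0\}$. The densities are $O(x^{-1/2})$ and have uniformly bounded support, so dominated convergence applies on $(0,\infty)$. For $c>1$, the atom at zero is isolated, so $\xi^\epsilon(0)=\xi(0)+O(\epsilon^2)$. Also, $v(0)$ is the positive root of
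$$c\int\frac{\tau v(0)}{1+\tau v(0)}\,dH=1,\tag{9}$$
which is continuous in $t$. ∎

The next lemma is what makes the fixed point unique.

**Lemma B.3.** *We have $\Phi(t)=\int\xi_t^{-1}dF_t$, and $t\Phi(t)$ is nondecreasing.*

*Proof. Step 1: two contour integrals.* Consider
$$g_1=zv\Big(v+\frac{1-c}z\Big)^2,\qquad g_2=z\Big(v+\frac{1-c}{2z}\Big)^3 .$$
Both are $O(|z|^{-2})$ at infinity. For $c\ne1$ they are meromorphic at zero. For $c=1$, equation (2) reads $zv=-\int(1+\tau v)^{-1}dH$, so both are $O(|z|^{-1/2})$ near zero. Cauchy's theorem gives
$$\frac1\pi\int_0^\infty\operatorname{Im}g_j\,dx=\operatorname{Res}_0g_j,$$
with the residue read as zero when $c=1$.

The imaginary parts are $y(x\psi^2-1/\xi)$ and $\frac34x\psi^2y-xy^3$. The residues are $(c-1)_+^2v(0)$ and $\frac34c\,\Phi_0$, where
$$\Phi_0=(1-c)\int\tau^{-1}dH\quad(c\le1),\qquad \Phi_0=(c-1)^2v(0)/c\quad(c>1).$$
For $c<1$ we used $m(0)=(1-c)^{-1}\int\tau^{-1}dH$, which follows from (2). The first residue, divided by $c$, is the atom's contribution to $\int\xi^{-1}dF$. This proves the first claim. The second integral gives
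$$\Phi=\Phi_0+\frac4{3\pi c}\int_0^\infty xy^3\,dx.$$
The function $t\Phi_0$ is nondecreasing. This is clear for $c\le1$. For $c>1$, substitute $\tau v(0)=(1+\omega/t)\,tv(0)$ in (9). It remains to treat $t\int xy^3dx$.

*Step 2: $\partial_x\psi\le0$ where $y>0$.* Let $\lambda$ be the signed measure $c\,\mathrm{Law}(1/\tau)-\delta_0$, and let $f(\theta)=1/(\theta+v)$. Write $\mathcal Z_v=2(\alpha+i\gamma)$. Equation (2) gives
$$\int f\,d\lambda=x,\qquad \int|f|^2d\lambda=0,\qquad \int f^2d\lambda=-\mathcal Z_v.$$
So the Gram matrix of $(1,\operatorname{Re}f,\operatorname{Im}f)$ under $\lambda$ is
$$\begin{pmatrix}c-1&x&0\\x&-\alpha&-\gamma\\0&-\gamma&\alpha\end{pmatrix}.$$
It is a positive semidefinite matrix minus a rank-one matrix, so it has at most one negative eigenvalue. Its diagonal shows that it is not positive definite. Its determinant, $(1-c)(\alpha^2+\gamma^2)-x^2\alpha$, is therefore nonpositive. Hence
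$$\partial_x\psi=\frac{1-c}{x^2}-\frac\alpha{\alpha^2+\gamma^2}\le0 .$$

*Step 3: evolution in $t$.* Using $c\int\chi\,dH=zv+1$, we find
$$\mathcal Z_t=c\int(1-\chi)^2dH=c-1-2zv-v^2\mathcal Z_v.$$
Thus $\partial_tv=\partial_z(zv^2+(1-c)v)$. Taking imaginary parts gives $\partial_ty=-\partial_x(x\psi y)$.

Substitute $x=ts^2$, and put $g(t,s)=ts\,y(t,ts^2)$ and $\eta(t,s)=s(1-t\psi_t(ts^2))$. Then $0\le g\le1$ and $t\int xy^3dx=2\int g^3ds$. Where $g>0$,
$$2t\,\partial_tg=\partial_s(\eta g),\qquad 0\le\eta\le s,\qquad \partial_s\eta=1-t\psi-2tx\,\partial_x\psi\ge0 .$$
Let $\phi(g)=(g-\delta)_+^3$. By Lemma B.2, both $\phi(g)$ and $\eta\phi(g)$, extended by zero, are $C^1$. They satisfy
$$2t\,\partial_t\phi(g)=\partial_s(\eta\phi(g))+(\partial_s\eta)\{g\phi'(g)-\phi(g)\}\ge\partial_s(\eta\phi(g)).$$
Hence $2t\frac d{dt}\int_\delta^\infty\phi(g)\,ds\ge-\delta$. Integrate in $t$ and let $\delta\downarrow0$. ∎

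**Lemma B.4.** *In the Gaussian Haar model,*
$$\mathbb E\|B-\mathbb E[B\mid U]\|_L^2\to e(t):=t-t^2\Phi(t).$$
*Moreover, $1/\Phi(t)-t$ is nondecreasing.*

*Proof.* Put
$$\Psi=\mathbb E[T^{-1}\mid U]=-\frac2L\nabla_S\log\int e^{-\frac L2\operatorname{tr}T^{-1}S}\,dO.$$
The logarithm is convex and orthogonally invariant in $S$. By invariance, $\Psi=f_S(S)$ for a scalar function $f_S$ with values in $[0,1/t]$. By convexity, $\langle\Psi(S)-\Psi(S'),S-S'\rangle\le0$. Taking $S'$ to be $S$ with two eigenvectors exchanged shows that $f_S$ may be chosen nonincreasing.

Let $\Phi_p=\mathbb E\|\Psi U\|_L^2$. Then $\Phi_p$ is the maximum, over $U$-measurable choices of $f$, of
$$\mathbb E\,\tfrac1p\operatorname{tr}\{2T^{-1}Sf(S)-Sf(S)^2\},$$
and the maximum is attained at $f_S$. The measures $x\,dF$ and $x\psi\,dF$ have no atoms. So the corresponding distribution functions in Lemma B.1 converge uniformly, and the limits are uniform over monotone $f$ with values in $[0,1/t]$. Therefore
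$$\limsup\Phi_p\le\sup_f\int x(2\psi f-f^2)\,dF\le\Phi.$$
Taking $f=\psi^\epsilon$ and letting $\epsilon\downarrow0$ gives $\Phi_p\to\Phi$.

Since $\mathbb E[Z\mid U]=t\Psi U$, the Bayes error is $t-t^2\Phi_p$. The Fisher information of $U$ is $p^2L\Phi_p$. Stam's inequality (E4) thus gives $1/\Phi_p(t+u)\ge1/\Phi_p(t)+u$, and we pass to the limit. ∎

**Proof of Proposition 2.1.** By Lemma B.3, $\mathsf W(t):=\mathsf W_{G_t}(t)=1/\Phi(t)-t$. This function takes values in $[a,b]$. It is nondecreasing by Lemma B.4, and $\mathsf W(t)/t$ is nonincreasing by Lemma B.3. So its slope in log–log coordinates lies in $[0,1]$. The same holds for $\mathsf W_\mu$ with $\mu$ fixed, by differentiation and Cauchy–Schwarz.

Cauchy–Schwarz also gives $\mathsf T_\nu'\ge0$. The ratio $\mathsf T_\nu(w)/w=(\int\frac{wx}{1+wx}d\nu)^{-1}-1$ has a negative derivative. On each compact interval, the log–log slope of $\mathsf T_\nu$ therefore lies in $[0,\varrho]$ for some $\varrho<1$. Both $\mathsf W\circ\mathsf T_\nu$ and $\mathsf W_\mu\circ\mathsf T_\nu$ are thus contractions in $\log w$ on any compact interval containing their range. ∎

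## Appendix C. Proofs of Theorems 3.2(i) and 2.2

Put $\epsilon=1/K$ and $w_0=\int\omega\,dH$. With all spectral quantities taken at $t_k$, define
$$t_k=\mathsf T_\nu(w_k),\qquad d_k=\int x\psi\psi^\epsilon dF,\qquad w_{k+1}=d_k^{-2}\int x(\psi^\epsilon)^2dF-t_k .$$
By Lemma B.2, the map $w_k\mapsto w_{k+1}$ converges uniformly on $[a/2,2b]$ to the contraction $\mathsf W\circ\mathsf T_\nu$ as $K\to\infty$. For large $K$, all $w_k$ therefore lie in this interval, and every $F_{t_k}$ is supported in $[0,K)$. Also $(t_K,w_K)\to(t_\circ,w_\circ)$.

Fix such a $K$. By (E5), the map
$$\eta_k(U)=U-d_k^{-1}\psi^\epsilon(S\wedge K)U$$
is Frobenius-Lipschitz uniformly in $p$. If $Z$ has variance $t_k/p$, Lemma B.1 gives
$$\tfrac1L\langle Z,B-\eta_k(B+Z)\rangle\to0,\qquad \|B-\eta_k(B+Z)\|_L^2\to w_{k+1}.\tag{10}$$

We now suppress the task index. By Assumption 2.4(a), we may write $J=O^\top\tilde JO$ and $h-J\beta=O^\top\zeta$, where $O$ is Haar and independent of $(\tilde J,\zeta,\beta)$. Put
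$$D_k=(t_k+w_k)(I+w_k\tilde J)^{-1}\tilde J-I,\qquad \zeta^k=(t_k+w_k)(I+w_k\tilde J)^{-1}\zeta .$$
The matrix $D_k$ is bounded, and $\frac1p\operatorname{tr}D_k\to0$. With parameters $(t_k,w_k)$, step 1 of the algorithm reads
$$u^k-\beta=O^\top\{D_kO(\beta-\tilde\beta^k)+\zeta^k\}.\tag{11}$$
For vectors attached to one task, $x\approx x'$ means $\mathbb E\|x-x'\|^2\to0$.

**Lemma C.1.** *Every sequence of dimensions has a subsequence along which the following holds on an enlarged probability space. There are matrices $Z^0,\dots,Z^K$, where $Z^k$ is independent of $B$ and has i.i.d. $\mathcal N(0,t_k/p)$ entries. With $E^0=B$ and $E^{k+1}=B-\eta_k(B+Z^k)$, their columns satisfy*
$$z^k\approx O^\top(D_kOe^k+\zeta^k).$$
*Furthermore, for $j=0,1$,*
$$\mathbb E\big\|\tilde J^{j/2}(I+w_k\tilde J)^{-1}(Oe^k-w_k\zeta)\big\|^2\to\int\frac{w_kx^j}{1+w_kx}\,d\nu.\tag{12}$$

*Proof.* The construction is exchangeable in the tasks, and the vectors involved have bounded fourth moments. It therefore suffices to prove convergence in probability for one task.

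First reveal all $(\tilde J,\zeta,\beta)$. Then reveal each $O$ one direction at a time. Suppose $O$ is known on a subspace $\mathcal V$ of bounded dimension. Given the past, it is uniform among isometries $\mathcal V^\perp\to(O\mathcal V)^\perp$, independently across tasks.

A forward query at a known unit vector $f_i\perp\mathcal V$ thus returns the normalized projection of a fresh $g_i'\sim\mathcal N(0,I/p)$ onto $(O\mathcal V)^\perp$. Hence $Of_i\approx g_i'$. Likewise, a backward query at a unit vector $r_i\perp O\mathcal V$ gives $O^\top r_i\approx g_i$ with a fresh Gaussian $g_i$. The vectors $f_i$ and $O^\top r_i$ form an orthonormal basis of $\mathcal V$.

Put $\rho^j=D_jOe^j+\zeta^j$. Our induction hypothesis is that, for $j<k$,
$$\rho^j\approx\sum_ia_{ji}r_i,\qquad z^j=\sum_ia_{ji}g_i,\qquad \sum_ia_{ji}^2=t_j,$$
with nonrandom $a_{ji}$. We also assume that each $r_i$ is $\approx$ a nonrandom combination of the $\rho^j$.

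Each of $e^0,\dots,e^k$ and the $g_i$ is a Lipschitz function of $B$ and the Gaussian vectors $g_i$ of all tasks. The joint law of these variables satisfies a Poincaré inequality with constant $\max(\kappa_p,1/p)\to0$. By polarization, all inner products among $e^0,\dots,e^k$ and the $g_i$ converge to constants along a further subsequence.

By (10), $\|e^k\|^2\to w_k$. For $k\ge1$ we have $\mathbb E[g_i\mid B,Z^{k-1}]=a_{k-1,i}z^{k-1}/t_{k-1}$, so (10) also gives $\langle g_i,e^k\rangle\to0$.

Query the normalized component of $e^k$ orthogonal to $\mathcal V$, or any unit vector in $\mathcal V^\perp$ if that component vanishes. Then
$$e^k\approx\sum_i\langle f_i,e^k\rangle f_i,\qquad Oe^k\approx\sum_i\langle f_i,e^k\rangle g_i'.$$
The $g_i'$ are independent Gaussians, independent of $(\tilde J,\zeta)$. The noise $\zeta$ has conditional covariance $\tilde J/p$, and its quadratic forms concentrate by Assumption 2.2. These facts give (12). They also show that $\langle\rho^k,g_i'\rangle\to0$, because $\frac1p\operatorname{tr}D_k\to0$, and that each $\langle\rho^j,\rho^k\rangle$ converges to a constant. In particular,
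$$\|\rho^k\|^2\to(t_k+w_k)^2\int\frac{w_kx^2+x}{(1+w_kx)^2}\,d\nu-w_k=t_k .$$

So $\langle\rho^k,r_i\rangle$ and the distance from $\rho^k$ to $O\mathcal V$ converge to constants. If the limiting distance is positive, query the normalized residual. Otherwise make no query. In both cases, $\rho^k\approx\sum_ia_{ki}r_i$ with nonrandom coefficients satisfying $\sum_ia_{ki}^2=t_k$. Setting $z^k=\sum_ia_{ki}g_i$ completes the induction. ∎

**Proof of Theorem 3.2(i).** Work along a subsequence from Lemma C.1. We show by induction that, in probability,
$$\hat w_k\to w_k,\qquad \|B-\tilde B^k-E^k\|_L\to0.$$
For $k=0$, rotation invariance gives $\|h_\ell\|^2\to w_0\int x^2d\nu+\int x\,d\nu$ in $L^1$, which suffices.

Suppose the claim holds at $k$. Then $\hat t_k\to t_k$, and (11) and Lemma C.1 give $\|U^k-B-Z^k\|_L\to0$. By (E5) and Lemma B.1, for continuous $f$,
$$\tfrac1p\operatorname{tr}f(\hat S)\to\int f\,dF_{t_k},\qquad \tfrac1p\operatorname{tr}\Omega f(\hat S)\to\int(\xi-t_k)f\,dF_{t_k}.$$
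It follows that $\hat\xi\to\xi^\epsilon$ and $\hat\psi\to\psi^\epsilon$ in $C^1[0,K]$, and that $\mathsf D_{\hat F,\hat c}(\hat\psi)\to d_k$. The Lipschitz property of $\eta_k$ and (10) now give the claim at $k+1$.

At $k=K$, the two statistics in the theorem are bounded. They converge in probability to
$$\int f(\xi^\epsilon-t_K)\,dF_{t_K}\quad\text{and}\quad\int f(\xi^\epsilon-t_K)(\xi-\xi^\epsilon)\,dF_{t_K}.$$
These limits do not depend on the subsequence. Let $K\to\infty$ and apply Lemma B.2. The formula for the loss follows by expanding the square. ∎

**Lemma C.2.** *Let $A=\hat\Omega_K$. Let $A'$ be a random symmetric matrix with spectrum in a fixed compact subinterval of $(0,\infty)$. Suppose $\frac1p\operatorname{tr}f(A)(A'-A)=\bar o(1)$ for every continuous $f$. Then, for $\nu'\in\{\nu,\nu_*\}$,*
$$w(\mu_{A'},\nu')=w(G,\nu')-\frac\vartheta p\|A'-A\|_F^2+\bar o(1)$$
*for some random $\vartheta\in[1/C,C]$.*

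*Proof.* Put $t=\mathsf T_{\nu'}(w(G,\nu'))$. By the proof of Proposition 2.1, the function $u\mapsto u-\log\mathsf W_\mu(\mathsf T_{\nu'}(e^u))$ has slope in $[1-\varrho,1]$. Evaluating it at $u=\log w(G,\nu')$ gives
$$w(\mu,\nu')-w(G,\nu')=-\vartheta_1\int\frac{d(\mu-G)}{\omega+t},\qquad \vartheta_1\asymp1 .$$
Let $V=(A+t)^{-1}$, $V'=(A'+t)^{-1}$ and $\Delta=A'-A$. Then
$$\operatorname{tr}V'=\operatorname{tr}V-\operatorname{tr}V^2\Delta+\operatorname{tr}(V\Delta V'\Delta V).$$
The last term is comparable to $\|\Delta\|_F^2$. Theorem 3.2(i) and the hypothesis handle the other two terms. ∎

**Proof of Theorem 2.2.** Let $R^\circ(A')=\sigma^2+\frac1p\operatorname{tr}\Sigma_*Q_{A'}$ be the oracle risk when the hyper-covariance is $A'$. Put $A=\hat\Omega_K$ and $A_u=A+u(\Omega-A)$.

By (1), the risk of the weight $A$ is affine in the true hyper-covariance. By (6), this affine function dominates $R^\circ$ and agrees with it at $A$. So, for small $u$ of either sign,
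$$u\{R(A)-R^\circ(A)\}\ge R^\circ(A_u)-R^\circ(A).$$
By (E2), Theorem 3.2(i) and Lemma C.2,
$$R^\circ(A_u)=r(w(G,\nu_*))+O(u^2)+\bar o(1).$$
Using both signs of $u$ and then letting $u\to0$ proves the first claim. The oracle formula is (E2). The last claim is Lemma C.2 with $A'=\Omega$. ∎

## Appendix D. Proofs of Theorems 3.2(ii) and 2.4

We work in the Gaussian Haar model. The algorithm is orthogonally equivariant, so the conclusions of Appendix C remain valid.

**Lemma D.1.** *We have*
$$\liminf_p\ \mathbb E\big\|\beta_1-\mathbb E[\beta_1\mid\text{training data},\beta_*]\big\|^2\ge\int\frac{w_\circ}{1+w_\circ x}\,d\nu.$$

*Proof.* For $u\le1$, let $\mathcal D_u$ consist of the designs and the observations $\sqrt{up}\,J_\ell^{1/2}\beta_\ell+\mathcal N(0,I)$. Thus $\mathcal D_1$ is equivalent to the training data. For $u>1$, add independent observations $\sqrt{(u-1)p}\,\beta_\ell+\mathcal N(0,I)$ to $\mathcal D_1$.

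Each $\mathcal D_u$ is an instance of our model with $J_\ell$ replaced by $\phi_u(J_\ell)$, where $\phi_u(x)=(u\wedge1)x+(u-1)_+$. Let $(t_u,w_u)$ be its fixed point. By the contraction property, this fixed point is locally Lipschitz in $u>0$.

Put $\iota_p(u)=\frac2{pL}I(B;\mathcal D_u\mid\beta_*)$. By (E4), $\iota_p'(u)$ is the Bayes error for $J_1^{1/2}\beta_1$ when $u<1$, and for $\beta_1$ when $u>1$.

To bound these errors, run the algorithm on $\mathcal D_u$ with its estimated parameters replaced by their limits. Then apply the ridge step $\tilde\beta^K+w_K(I+w_KJ)^{-1}(h-J\tilde\beta^K)$ in that experiment. All the maps are now deterministically Lipschitz, so the comparison with Lemma C.1 holds in mean square. Use (12) and let $K\to\infty$ to obtain
$$\limsup_p\iota_p'(u)\le\int\frac{w_u\,\partial_u\phi_u}{1+w_u\phi_u}\,d\nu.\tag{13}$$

Let $\iota_0(s)=\int_0^se(1/s')\,ds'$, and define
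$$\mathcal P(u)=\iota_0(1/t_u)+\int\log(1+w_u\phi_u)\,d\nu-\log(1+w_u/t_u).$$
By (3) and Lemma B.3,
$$e(t_u)=\frac{t_uw_u}{t_u+w_u},\qquad \int\frac{\phi_u\,d\nu}{1+w_u\phi_u}=\frac1{t_u+w_u}.$$
These equations say that the partial derivatives of the expression for $\mathcal P$ in $1/t_u$ and $w_u$ vanish. So $\mathcal P'(u)$ equals the right side of (13) almost everywhere.

The number $1/t_u$ is a weighted mean of $\phi_u$. Also $w_u\in[a,b]$ and $e(t)\le\min(t,b)$. It follows that $\mathcal P(0+)=0$, and that $\mathcal P(u)-\iota_0(u-1)\to0$ as $u\to\infty$.

For $u>1$, keep only the added observations and use $I(B;\beta_*)\le I(\Omega;\beta_*)\le\frac p2\log(b/a)$. Lemma B.4 and (E4) then give $\liminf_p\iota_p(u)\ge\iota_0(u-1)$.

The derivatives $\iota_p'$ are uniformly bounded, so (13) can be integrated. For $u'>\max(u,1)$, we get
$$\iota_0(u'-1)-\mathcal P(u')+\mathcal P(u)\le\liminf_p\iota_p(u)\le\limsup_p\iota_p(u)\le\mathcal P(u).$$
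Letting $u'\to\infty$ shows that $\iota_p\to\mathcal P$.

Extra observations cannot increase the Bayes error. So the error in the lemma is at least $(\iota_p(u)-\iota_p(1))/(u-1)$ for every $u>1$. Let $p\to\infty$ and then $u\downarrow1$. ∎

**Proof of Theorem 3.2(ii).** Put $\delta^2=\frac1p\mathbb E\|\bar\Omega-\hat\Omega_K\|_F^2$. Taking conditional expectations in part (i) shows that Lemma C.2 applies to $A'=\bar\Omega$. Also $w(G,\nu)=w_\circ$ by (3).

Add one further training task, and estimate its coefficient by ridge regression with $A=\bar\Omega$. The squared error is affine in $\Omega$, so its mean is $\frac1p\mathbb E\operatorname{tr}(J+\bar\Omega^{-1})^{-1}$. By (E2) and Lemma C.2, this is at most
$$\int\frac{w_\circ}{1+w_\circ x}\,d\nu-\frac{\delta^2}C+\bar o(1).$$
Lemma D.1, applied with $L+1$ tasks, forces $\delta^2=\bar o(1)$. ∎

**Proof of Theorem 2.4.** Condition on $(J_*,\Sigma_*)$. The test sample is equivalent to $y=\sqrt pJ_*^{1/2}\beta_*+\mathcal N(0,I)$. Let $f(y)$ be the posterior mean of $\beta_*$, suppressing its dependence on the training data. Then $\mathbb E\|f\|^2\le b$.

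For $0<u<1/2$, write $y=y'+\sqrt u\,g$, where $g$ is an independent standard Gaussian vector and $y'$ has noise variance $1-u$. Put $\bar f(y')=\mathbb E_gf(y)$. Jensen's inequality gives
$$\mathbb E\|f-\beta_*\|_\Sigma^2\ge\mathbb E\|\bar f-\beta_*\|_\Sigma^2.$$
Since $\nabla\bar f=\mathbb E_g[fg^\top]/\sqrt u$, Bessel's inequality gives $\mathbb E\|\nabla\bar f\|_F^2\le b/u$.

With $A=\hat\Omega_K$, define
$$\Gamma=p^{-1/2}AJ_*^{1/2}\big(J_*^{1/2}AJ_*^{1/2}+(1-u)I\big)^{-1},\qquad P=I-\sqrt p\,\Gamma J_*^{1/2}.$$
Both $\sqrt p\,\Gamma$ and $P$ are bounded and Lipschitz in $u$ in operator norm, uniformly in $J_*$. Therefore
$$\sigma^2+\mathbb E\|\Gamma y'-\beta_*\|_\Sigma^2=\mathbb ER(A)+O(u).$$
Given $\Omega$ and the training data, $(\beta_*,y')$ is Gaussian, and
$$\operatorname{Cov}(\beta_*-\Gamma y',\,y')=p^{-1/2}P(\Omega-A)J_*^{1/2}.$$
Gaussian integration by parts yields
$$\mathbb E\langle\beta_*-\Gamma y',\bar f-\Gamma y'\rangle_\Sigma=p^{-1/2}\,\mathbb E\big\langle P(\Omega-A)J_*^{1/2},\ \Sigma_*(\nabla\bar f-\Gamma)\big\rangle .$$
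Every factor on the right other than $\Omega$ is a function of the training data, $\beta_*$ and independent noise. We may therefore replace $\Omega$ by $\bar\Omega$. The right side is then at most $C\|J_*\|^{1/2}\delta/\sqrt u$ in absolute value, with $\delta$ as in the preceding proof.

Expanding the square and averaging over the test design gives
$$\sigma^2+\mathbb E\|f-\beta_*\|_\Sigma^2\ge\mathbb ER(\hat\Omega_K)-Cu-C\delta/\sqrt u .$$
Let $p\to\infty$, then $K\to\infty$, and then $u\downarrow0$. This proves the first claim.

Under Assumption 2.4(b), $\mathbb ER(\hat\Omega_K)$ is the same for every rotation of $\Omega_0$. The minimax risk lies between this value and the Bayes risk. Theorem 2.2 completes the proof. ∎

## Appendix E. Auxiliary Results

**(E1) Sample covariance matrices** (Bai and Zhou, 2008; Silverstein and Choi, 1995). Let $u_1,\dots,u_L$ be i.i.d. and centered with covariance $T/p$, where $T=\Omega+tI$, $\mu_\Omega\Rightarrow H$ and $p/L\to c$. Suppose $\sup_{\|V\|\le1}\operatorname{Var}(u_1^\top Vu_1)\to0$. Then $\mu_S\Rightarrow F_t$ in probability. The function $v$ extends continuously to $\mathbb R\setminus\{0\}$. The density of $F_t$ is supported in $[(a+t)(1-\sqrt c)^2,(b+t)(1+\sqrt c)^2]$.

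**(E2) Subordination** (Biane, 1998; Pastur and Vasilchuk, 2000). Let $O$ be Haar, and let $J\succeq0$, $A\succ0$, $A^{-1}$ and $\Sigma$ have bounded norms. Suppose $\mu_J\Rightarrow\nu\ne\delta_0$ and $\mu_A\Rightarrow\mu$. Then
$$\tfrac1p\operatorname{tr}\Sigma\{(J+OA^{-1}O^\top)^{-1}-(J+w^{-1}I)^{-1}\}\to0$$
in probability, where $t,w>0$ solve
$$\int\frac{d\nu}{x+w^{-1}}=\int\frac{d\mu}{\omega^{-1}+t^{-1}}=\frac1{t^{-1}+w^{-1}}.$$
These equations say that $w=w(\mu,\nu)$. By conditioning and taking subsequences, the statement extends to random matrices independent of $O$, with $w=w(\mu_A,\nu)$ and $\|J\|=O_P(1)$.

**(E3) Concentration** (Bai and Silverstein, 2010; Tropp, 2012; Vershynin, 2018).

- If $Z$ is $n\times p$ with $n\asymp p$ and has i.i.d. standardized entries with bounded twelfth moments, then $\mathbb P(\|Z\|>C\sqrt p)\to0$.
- If independent $d\times d$ matrices satisfy $0\preceq Y_\ell\preceq I$ and $\sum_\ell\mathbb EY_\ell\succeq kI$, then $\mathbb P(\lambda_{\min}(\sum_\ell Y_\ell)\le k/2)\le de^{-k/8}$. If instead $\sum_\ell\mathbb EY_\ell\preceq kI$, the same bound holds for $\lambda_{\max}(\sum_\ell Y_\ell)\ge2k$.
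- If $x$ has independent, centered, uniformly sub-Gaussian coordinates, then $\mathbb P(|x^\top Vx-\mathbb Ex^\top Vx|>u)\le2\exp\{-\min(u^2/\|V\|_F^2,u/\|V\|)/C\}$ (Hanson–Wright).

**(E4) Information identities** (Guo et al., 2005; Dembo et al., 1991). For a square-integrable vector $x$ and $y=\sqrt s\,x+\mathcal N(0,I)$, we have $\frac d{ds}I(x;y)=\frac12\mathbb E\|x-\mathbb E[x\mid y]\|^2$. This also holds conditionally on side information. The Fisher informations of independent vectors satisfy Stam's inequality $1/\mathcal J(x+x')\ge1/\mathcal J(x)+1/\mathcal J(x')$.

**(E5) Lipschitz matrix functions.** For symmetric $A,A'$, expansion in their eigenbases gives $\|f(A)-f(A')\|_F\le\operatorname{Lip}(f)\|A-A'\|_F$. Applying this to the symmetric dilation of $U$ shows that $U\mapsto f(S)$ and $U\mapsto f(S)U$ are Frobenius-Lipschitz, uniformly in $p$, whenever $f$ is Lipschitz and eventually constant.
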